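# The stochastic opportunistic replacement problem with time-dependent costs: logarithmic approximation for ageing components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the opportunistic replacement of $N$ components over $T$ time steps when costs depend on time and components deteriorate at random. The set covering reduction of Almgren et al. [1] implies that a logarithmic approximation factor is unavoidable already for deterministic lives, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We show that a logarithmic factor also suffices for the multistage stochastic problem, provided that the components age. Let each component follow a fully observed, stochastically monotone, finite Markov chain, with operating costs that do not decrease with wear. Let the chains be independent given a common environment, described by an explicit scenario tree. For any system of shared set-up activities, a randomized polynomial-time algorithm then finds a policy whose expected cost is $O(\log NT)$ times that of an optimal adaptive policy. For age-based instances with increasing failure rates and deterministic costs we obtain the factor $\ln N+O(\sqrt{\ln N})$, which matches the lower bound in its leading constant. For arbitrary life distributions no polylogarithmic factor is possible, unless NP has randomized quasi-polynomial algorithms.

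## 1 Introduction

Much of the cost of maintenance is the cost of gaining access. A crane must be brought to the wind farm, or an engine removed and its modules opened. Once this is paid for, other worn components can be replaced cheaply. The price of access varies with the season, the weather and the production lost, so a good plan concentrates the work on a few favourable occasions. Failures, however, do not follow the plan.

Almgren, Andréasson, Patriksson, Strömberg, and Wojciechowski [1] formulated the opportunistic replacement problem with time-dependent costs and deterministic lives, and proposed it as a basis for treating stochastic lives. Their case studies show that this step is delicate. For a wind turbine with deterministic lives, their model saved 13% compared with replacing failed components only. With stochastic lives, the policy derived from the same model cost 4% more than that rule. They closed by calling for models with stochastic lives and condition measurements, and for a scenario representation that keeps such models tractable.

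Two difficulties meet in this programme. Time-dependent costs make even the deterministic problem as hard as set covering. Random deterioration makes it a decision process with $T$ stages and exponentially many states, in which each failure is an opportunity for all other components.

We show that, for ageing components, the second difficulty leaves the problem logarithmically approximable. The result covers observed condition states, modular structures, and random prices and loads given by an explicit scenario tree. It requires the components to deteriorate independently once the environment is given. The policy is simple: a *calendar* books some set-up activities, and each component follows its own replacement rule, paying for any activity that it needs and that is not booked. The comparison is with the best policy that may use the whole history of the system.

## 2 The stochastic opportunistic replacement model

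Let $\mathcal N=\{1,\dots,N\}$ be the components and $\mathcal T=\{1,\dots,T\}$ the times.

The *environment* is a rooted tree with positive transition probabilities and all leaves at depth $T$. It generates a random path $v_0,v_1,\dots,v_T$, unaffected by components and decisions. Node $v$ is reached with probability $\Pr(v)$. If prices and loads are known in advance, the tree is a path.

Each non-root node $v$ has a finite set $\mathcal E_v$ of *activities*, and $\mathcal E$ is the disjoint union of these sets. Activity $e$ has a cost $d_e>0$ and is required for the replacement of each component in a set $\mathcal N_e\subseteq\mathcal N$. We put $\mathcal E_{iv}=\{e\in\mathcal E_v\mid i\in\mathcal N_e\}$, and $w_e=\Pr(v)d_e$ for $e\in\mathcal E_v$.

Component $i$ has a finite, partially ordered set $\mathcal S_i$ of states, with a least element $0$ ("new"), and an initial state $a_i$. For each non-root node $v$ it has a transition matrix $P_{iv}$ and an operating cost $h_{iv}:\mathcal S_i\to[0,\infty]$ with $h_{iv}(0)<\infty$. An infinite operating cost forces a replacement. All data are listed explicitly, and all finite numbers are rational.

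**Definition 1** (stochastic opportunistic replacement problem). At each time $t\in\mathcal T$ the following takes place.

1. The node $v=v_t$ is revealed.
2. The components move independently according to the matrices $P_{iv}$, and their states are observed.
3. A set $\mathcal R\subseteq\mathcal N$ is chosen and its members are reset to $0$. Every $e\in\mathcal E_v$ with $\mathcal N_e\cap\mathcal R\ne\emptyset$ is performed, at the cost $d_e$.
4. Each component pays $h_{iv}$ at its resulting state.

Find a policy, choosing $\mathcal R$ from the observed history, that minimizes the expected total cost. The minimum is denoted by OPT. □

The tree describes the environment only. The joint outcomes of the components are not part of the input.

**Definition 2** (ageing). An instance is *ageing* if every $h_{iv}$ is non-decreasing and every $P_{iv}$ is stochastically monotone, that is, $P_{iv}f$ is non-decreasing whenever $f:\mathcal S_i\to\mathbb R$ is. □

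**Definition 3** (age-based instance). In an *age-based* instance the environment is a path, and only ages and failures are observed. A unit of component $i$ that was installed at time $s$ and is in place after time $t-1$ fails at time $t$ with probability $\rho_{ist}$. Here $s=0$ denotes the initial unit. A failed unit must be replaced at once, and there are no other operating costs. The instance has *increasing failure rates* if $\rho_{ist}$ is non-increasing in $s$. □

Instances with increasing failure rates are ageing: order the states by age and put failure on top. They include deterministic lives and discretized Weibull lives with shape parameter at least one.

We speak of *basic costs* when, at time $t$, one activity of cost $d_t$ is required by all components and one of cost $c_{it}$ by component $i$ alone. Activities of cost zero are omitted. Basic costs and deterministic lives give the problem of [1, Def. 1]. Further activities can represent the removal of a module or a visit to one turbine in a farm. A surcharge for corrective replacement can be included in Definition 1 by adding its conditional expectation to the preceding operating cost.

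An *$r$-approximation algorithm* runs in expected polynomial time and returns a policy that can be executed in polynomial time. The expected cost, taken also over the algorithm's random choices, is at most $r\cdot\mathrm{OPT}$. Throughout, we put
$$L=\lceil\ln(22NT)\rceil .$$

**Theorem 1** (logarithmic approximation). *There is a $194L$-approximation algorithm for ageing instances of the problem in Definition 1.*

The factor does not depend on the numbers of states, activities or scenarios, nor on the range of the costs. We have not tried to optimize the constant.

Section 3 reviews earlier work, and Section 4 gives lower bounds. In Section 5 we describe ageing systems as covering problems and construct a dual solution for each component. Section 6 uses these solutions to prove Theorem 1. Section 7 determines the approximation threshold for age-based instances with increasing failure rates.

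## 3 Literature overview

Opportunistic replacement of stochastically failing parts goes back to the work at RAND; see Radner and Jorgenson [17]. Stochastic monotonicity is the classical assumption under which Derman [5] obtained control limit rules for one component. Özekici [15] studied the structure of optimal policies for several components. These results do not remove the exponential size of the state space.

The deterministic integer model is due to Dickman, Epstein, and Wilamowsky [6]. Time-dependent costs, the set covering reduction and the polyhedral analysis are in [1, 2]. Levi et al. [14] gave constant factor approximations for modular systems with deterministic life limits and time-independent costs.

For stochastic lives, Patriksson, Strömberg, and Wojciechowski [16] and Zhu, Xiang, and Zeng [22] use two-stage approximations. Zhu and Xiang [21] formulate a multistage condition-based model and solve two-stage problems on a rolling horizon. Time-dependent costs are treated by Schouten et al. [18] for a single component, and by Yu, Patriksson, and Sagitov [20] for the next preventive occasion. We know of no earlier polynomial-time guarantee of smaller order than the trivial factor $N$ for the multistage problem with time-dependent costs.

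The closest approximation results concern stochastic set covering. The sampling algorithms of Swamy and Shmoys [19] are polynomial for a fixed number of stages. Byrka and Srinivasan [4] round multistage fractional solutions with a logarithmic loss that does not grow with the number of stages, but the fractional solution must first be found. Grandoni et al. [8] and Gupta, Kehne, and Levin [9] obtain logarithmic factors for independently drawn requests, by combining an advance purchase with individual backup purchases. Our policies have this form. In our problem, however, each opportunity expires, and a component's future needs depend on its earlier replacements.

We use several other known ideas. Splitting a joint cost among single-item problems is standard in inventory theory [3]. The weights in Section 5.3 are modelled on multiplicative duality for optimal stopping [11]. Lemma 2 is a relative of Chang's inequality; see [10]. The gradient analysis in Section 6.3 is that of Zinkevich [23], and Lemma 3 is randomized rounding with alteration.

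## 4 Complexity analysis

The first lower bound is a direct consequence of known results.

**Proposition 1** (logarithmic barrier). *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(1-\varepsilon)\ln N$-approximation algorithm, even for basic costs, deterministic lives, and $T$ bounded by a polynomial in $N$.*

*Proof.* Given sets $\mathcal A_1,\dots,\mathcal A_T$ covering $\mathcal N$, the reduction of [1, Thm. 1] gives every component the life $T$. It puts $d_t=1$, and $c_{it}=0$ if $i\in\mathcal A_t$ and $c_{it}=2$ otherwise. A cover yields a schedule whose cost is at most its size. Conversely, a schedule yields a cover of size at most its cost: take the sets of its occasions, and one further set for each component that paid $2$.

Approximating set covering within $(1-\varepsilon/2)\ln N$ is NP-hard, on instances with polynomially many sets [7]. Markov's inequality and repetition would turn an expected factor $(1-\varepsilon)\ln N$ into that factor with high probability. □

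Thus the factor in Theorem 1 cannot be replaced by $o(\log NT)$. The ageing assumption cannot be dropped either.

**Theorem 2** (arbitrary life distributions). *Let $0<\varepsilon<1$. Unless NP has randomized quasi-polynomial-time algorithms, there is no $2^{(\ln NT)^{1-\varepsilon}}$-approximation algorithm for age-based instances with basic costs. This holds even if all units of a component have the same life distribution, the initial unit having a given age.*

The proof is in Appendix A.

## 5 Special properties of ageing systems

In Sections 5 and 6 the instance is ageing. We replace each operating cost by
$$\min\Big\{h_{iv}(a)-h_{iv}(0),\ 1+\sum_{e\in\mathcal E_{iv}}d_e\Big\}. \tag{1}$$
The subtraction removes the same non-negative constant from the cost of every policy. The truncation preserves monotonicity and cannot increase OPT. We shall see that our policies never pay a truncated value, so it suffices to prove the guarantee for the modified instance.

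Hence $h_{iv}$ is finite and $h_{iv}(0)=0$. At the root we put $h_{iv_0}=0$. A subscript $t$ in place of a node means the node $v_t$. A *window* is a set of times $(s,t]$ with $0\le s<t\le T$. For any sequence $b$ we write $b(s,t]=b_{s+1}+\dots+b_t$, an empty sum being zero.

### 5.1 Covering formulation

We first make the randomness independent of the decisions. Imagine that a unit is installed at every time $s$ and never removed, and let $\xi^s_{it}$ be its state at time $t\ge s$. Thus $\xi^0_{i0}=a_i$, and $\xi^t_{it}=0$ for $t\ge1$.

**Lemma 1** (ordered units). *Let $\omega_{it}$ be independent uniform random variables, independent of the environment. The states $\xi^s_{it}$ can be defined as functions of $v_t,\omega_{i1},\dots,\omega_{it}$ so that*
$$\xi^0_{it}\succeq\xi^1_{it}\succeq\dots\succeq\xi^t_{it},$$
*and so that, given $v_t$ and $\omega_{i1},\dots,\omega_{i,t-1}$, each $\xi^s_{it}$ with $s<t$ has the distribution $P_{it}(\xi^s_{i,t-1},\cdot)$. They can be sampled in expected polynomial time.*

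*Proof.* If $a\succeq a'$, then $P_{iv}(a,\cdot)$ stochastically dominates $P_{iv}(a',\cdot)$. By Strassen's theorem [12], two such distributions have a coupling supported on pairs whose first member is $\succeq$ the second. Finding one is a transportation problem.

Suppose that the states at time $t-1$ are ordered. Using $\omega_{it}$, draw $\xi^0_{it}$ from its distribution. Then draw $\xi^1_{it},\dots,\xi^{t-1}_{it}$ in turn, each conditionally on its predecessor according to such a coupling. Finally append the least state $0$. □

Every policy can be run on this probability space. The state of component $i$ is $\xi^s_{it}$, where $s$ is the time of its latest replacement, or $s=0$ if there has been none. This gives the transition law of Definition 1. Write $\omega_i=(\omega_{it})_{t\in\mathcal T}$, and define the *penalty* of the window $(s,t]$ as
$$p_{ist}=h_{it}(\xi^s_{it})-h_{it}(\xi^{s+1}_{it})\ge0 .$$
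Let $X_{it}\in\{0,1\}$ indicate replacement. For each $t$, the penalties of the windows $(s,t]$ without a replacement telescope to the operating cost at time $t$. The total operating cost of component $i$ is therefore
$$\sum_{s<t}p_{ist}\,\big(1-X_i(s,t]\big)^+ . \tag{2}$$

### 5.2 Calendar policies

A *calendar* is a vector $z\in\mathbb R_+^{\mathcal E}$. Let $\theta_1,\dots,\theta_T$ be uniform on $(0,1)$, independent of each other and of everything else. At time $t$ the value $\theta_t$ is revealed, and an activity $e\in\mathcal E_t$ is *booked* if $\theta_t\le z_e$. Component $i$ is offered replacement at the price
$$\kappa_{it}=\sum_{e\in\mathcal E_{it}:\ z_e<\theta_t}d_e .$$

Each component minimizes its own expected prices and operating costs. Its cost-to-go after the decision at a node $v$ of depth $t$ is
$$W_{iv}(a)=h_{iv}(a)+\mathbb E\min\big\{W_{iv'}(a'),\ \kappa_{i,t+1}+W_{iv'}(0)\big\}. \tag{3}$$
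Here $v'$ is the next node, $a'$ has the distribution $P_{iv'}(a,\cdot)$, and $W_{iv}=h_{iv}$ at the leaves. By backward induction, both terms in (3) are non-decreasing in $a$. Hence
$$g_{iv}(a):=W_{iv}(a)-W_{iv}(0)$$
is non-decreasing and at least $h_{iv}(a)$.

The *calendar policy* replaces component $i$, found in state $a$ at time $t$, exactly when $g_{it}(a)>\kappa_{it}$. In particular, it replaces whenever the truncation in (1) is active. Put
$$\psi_i(z)=W_{iv_0}(a_i),\qquad \Psi(z)=\sum_{i\in\mathcal N}\psi_i(z),\qquad U(z)=w\cdot z+\Psi(z).$$

**Proposition 2** (separation over components). *For rational $z$, the calendar policy and $U(z)$ can be computed in polynomial time. Moreover:*

(a) *the expected cost of the calendar policy is at most $U(z)$;*

(b) $\mathrm{OPT}\le U(0)\le N\cdot\mathrm{OPT}$;

(c) *the binary calendar $z^\theta$, with $z^\theta_e=1$ exactly when $\theta_t\le z_e$ for the depth $t$ of $e$, satisfies $\mathbb E\,U(z^\theta)\le U(z)$.*

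*Proof.* At node $v$ the price takes at most $|\mathcal E_{iv}|+1$ values, so (3) is evaluated in polynomial time.

Every activity performed is either booked or included in the price paid by some component. This proves (a), and the first inequality of (b). A single component can simulate the others and copy its decisions from an optimal policy for the system. It then pays at most OPT in expectation, so $\psi_i(0)\le\mathrm{OPT}$.

For fixed $\theta$, the rule attaining $\psi_i(z)$ is an admissible rule for the prices of $z^\theta$. Averaging gives $\mathbb E\psi_i(z^\theta)\le\psi_i(z)$. Since $\mathbb Ez^\theta\le z$, (c) follows. □

It remains to find a calendar with $U(z)=O(L)\cdot\mathrm{OPT}$. The function $U$ need not be convex. For one component of life $2$, with $T=2$, $d_t=1$ and $c_{1t}=0$, it equals $1+z_1z_2$ on the unit square. We shall construct a substitute for its gradient from a dual solution of (3).

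### 5.3 A dual solution for one component

Fix $z$ and $i$, and omit the index $i$. Let $\mathcal F_t$ be generated by $v_t$, by $\omega_{i1},\dots,\omega_{it}$, and by $\theta_1,\dots,\theta_t$. For $s<t$ define
$$\Delta_{st}=g_t(\xi^s_t)-g_t(\xi^{s+1}_t),\qquad
D_{st}=\min\{g_t(\xi^s_t),\kappa_t\}-\min\{g_t(\xi^{s+1}_t),\kappa_t\},$$
and let $D_{s,T+1}=0$. By Lemma 1, $0\le D_{st}\le\Delta_{st}$. With $0/0=0$, put
$$r_{s,s+1}=1,\qquad r_{s,t+1}=r_{st}\frac{D_{st}}{\Delta_{st}},\qquad u_{st}=r_{s,t+1}\,p_{st},\qquad \ell_t=\sum_{s<t}r_{st}D_{st}. \tag{4}$$
The weight $r_{s,t+1}$ lies in $[0,1]$ and is $\mathcal F_t$-measurable. The variable $u_{st}$ is the dual variable of a window, and $\ell_t$ is the load that the windows place on time $t$.

**Proposition 3** (explicit dual solution). *The following hold.*

(a) $0\le u_{st}\le p_{st}$ *and* $0\le\ell_t\le\kappa_t$.

(b) $\mathbb E\sum_{s<t}u_{st}=\psi(z)$.

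(c) *For every bounded sequence $b$ adapted to $(\mathcal F_t)$,*
$$\mathbb E\sum_tb_t\ell_t=\mathbb E\sum_{s<t}u_{st}\,b(s,t].$$

*Proof.* The sum $\sum_{s<t}D_{st}$, for fixed $t$, telescopes to $\min\{g_t(\xi_t^0),\kappa_t\}$. Since the weights lie in $[0,1]$, (a) follows.

For $s\le t<T$, the recursion (3) reads
$$W_t(\xi^s_t)=h_t(\xi^s_t)+\mathbb E\big[\min\{g_{t+1}(\xi^s_{t+1}),\kappa_{t+1}\}+W_{t+1}(0)\,\big|\,\mathcal F_t\big]. \tag{5}$$
Subtracting (5) for $s+1$ from (5) for $s$ gives $\Delta_{st}=p_{st}+\mathbb E[D_{s,t+1}\mid\mathcal F_t]$. This also holds for $t=T$. Multiplication by $r_{s,t+1}$ yields
$$r_{st}D_{st}=u_{st}+\mathbb E[r_{s,t+1}D_{s,t+1}\mid\mathcal F_t],$$
and hence
$$r_{st}D_{st}=\mathbb E\Big[\sum_{t'\ge t}u_{st'}\,\Big|\,\mathcal F_t\Big]. \tag{6}$$
Multiply (6) by $b_t$, sum over all pairs $s<t$, and take expectations. This proves (c).

For $t=s$, equation (5) gives $\mathbb EW_s(\xi^s_s)=\mathbb ED_{s,s+1}+\mathbb EW_{s+1}(0)$. Summing over $s=0,\dots,T-1$ and using $W_T(0)=0$, we get $\psi(z)=\sum_s\mathbb ED_{s,s+1}$. Equation (6) with $t=s+1$ now proves (b). □

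## 6 The approximation algorithm

We turn the loads into bids for activities. For component $i$, let $\mathcal G_t$ be generated by the same variables as $\mathcal F_t$, except $\theta_t$. Put
$$\lambda_{it}=\tfrac14\,\mathbb E[\ell_{it}\mid\mathcal G_t].$$
By Proposition 3(a),
$$4\lambda_{it}\le\mathbb E[\kappa_{it}\mid\mathcal G_t]\le\sum_{e\in\mathcal E_{it}}d_e. \tag{7}$$

Distribute $\lambda_{it}$ over $\mathcal E_{it}$ in order of non-decreasing $z_e$, giving each activity as much of the remainder as possible, up to $d_e$. The amount given to $e$ is the *bid* $y_{ie}$. Thus $0\le y_{ie}\le d_e$ and $\sum_{e\in\mathcal E_{it}}y_{ie}=\lambda_{it}$. We set $y_{ie}=0$ if $i\notin\mathcal N_e$ or if the node of $e$ is not reached. Finally, let
$$Y_e=Y_e(z)=\sum_{i\in\mathcal N}\mathbb E\,y_{ie}.$$

The next two subsections show that the calendar $z$ collects few of these bids, whereas an optimal policy collects many of them whenever $\Psi(z)$ is large.

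### 6.1 Bids collected by the calendar

The idea is that a window carrying dual weight cannot contain many chances of a cheap replacement, since some of them would be realized.

**Proposition 4** (upper estimate). *For every calendar $z$,*
$$z\cdot Y\le L\,\Psi(z)+\tfrac13\,w\cdot z .$$

*Proof.* Fix $i$, and omit it from $\kappa$, $\lambda$ and $\ell$. Let $O_t$ indicate the event $\kappa_t<\lambda_t$, and put $q_t=\mathbb E[O_t\mid\mathcal G_t]$.

Suppose that $e\in\mathcal E_{it}$ and $y_{ie}>0$. The activities $e'\in\mathcal E_{it}$ with $z_{e'}<z_e$ then have total cost less than $\lambda_t$. Hence $\theta_t\le z_e$ implies $O_t=1$. By (7) this rules out $z_e\ge1$, and so $z_e\le q_t$. Consequently,
$$\sum_{e\in\mathcal E_{it}}z_ey_{ie}\le q_t\lambda_t. \tag{8}$$
If $O_t=1$, then by (7) the booked activities in $\mathcal E_{it}$ cost at least $3\lambda_t$. Averaging over $\theta_t$ gives
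$$q_t\lambda_t\le\tfrac13\sum_{e\in\mathcal E_t}d_ez_e. \tag{9}$$

Put $\mu_t=q_t/2-O_t$. Since $O_t\ell_t\le O_t\kappa_t\le O_t\lambda_t$, we have
$$\mathbb E[\mu_t\ell_t\mid\mathcal G_t]\ge2q_t\lambda_t-q_t\lambda_t=q_t\lambda_t. \tag{10}$$
Let $I_t$ indicate that $\mu(s,t']\le\ln(NT)$ for all $s<t'<t$. This sequence is non-increasing, and $I_t$ is $\mathcal F_{t-1}$-measurable. As $\mu_t\le1/2$, the sequence $b_t=I_t\mu_t$ satisfies $b(s,t]\le\ln(NT)+1/2\le L$ on every window. By (10) and Proposition 3,
$$\mathbb E\sum_tI_tq_t\lambda_t\le\mathbb E\sum_tb_t\ell_t\le L\,\psi_i(z). \tag{11}$$

To bound the terms with $I_t=0$, condition on the whole environment path and on $\omega_i$. Given also $\theta_1,\dots,\theta_{t-1}$, the variable $O_t$ still has mean $q_t$. The conditional mean of $\exp(\mu_t)$ is therefore
$$\exp(q_t/2)\big(1-q_t(1-\exp(-1))\big)\le1.$$
For each $s$, the process $\exp(\mu(s,t])$, $t\ge s$, is thus a non-negative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $NT$ with probability at most $1/(NT)$. There are $T$ values of $s$, so $I_t=0$ has conditional probability at most $1/N$. The right-hand side of (9) depends only on the environment, and hence
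$$\mathbb E\sum_t(1-I_t)q_t\lambda_t\le\frac{w\cdot z}{3N}. \tag{12}$$
Add (11) and (12), apply (8), and sum over $i$. □

### 6.2 Bids collected by an optimal policy

An adaptive policy may perform an activity precisely when particular components need it. The next lemma limits this advantage: one event cannot be strongly correlated with many independent components.

**Lemma 2** (one event, many components). *Let $\omega_1,\dots,\omega_n$ be independent, let $Z$ be an event of probability $\zeta$, and let $x_i$ be functions of $\omega_i$ with $0\le x_i\le\Pr(Z\mid\omega_i)$. Let $0<\delta\le1$ and $\tau=\max\{4\zeta,\delta\}$. Then*
$$\sum_i\mathbb E\big[x_i\mathbf 1\{x_i\ge\tau\}\big]\le4\zeta\big(1+\ln(4/\delta)\big).$$

*Proof.* Denote the left-hand side by $S$. The indicators $J_i=\mathbf 1\{x_i\ge\tau\}$ are independent. With $J=\sum_iJ_i$ and $\nu=\mathbb EJ$, we have
$$\tau\nu\le S\le\mathbb E[J\mathbf 1_Z].$$
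Put $k=2\nu+\ln(4/\delta)$. Since $\mathbb E\exp(J)\le\exp(2\nu)$, Markov's inequality gives $\Pr(J>k)\le\delta/4$. By independence,
$$\mathbb E\big[J\mathbf 1\{J>k+1\}\big]=\sum_i\Pr(J_i=1)\Pr(J-J_i>k)\le\nu\delta/4\le S/4 .$$
Thus $S\le(k+1)\zeta+S/4$. Since $2\nu\zeta\le\tau\nu/2\le S/2$, it follows that $S/4\le\zeta(1+\ln(4/\delta))$. □

Fix a deterministic optimal policy. For $e\in\mathcal E_v$, let $z^*_e$ be the probability that it performs $e$, given that $v$ is reached. Let $H_i$ be its expected operating cost for component $i$. Then
$$\mathrm{OPT}=w\cdot z^*+\sum_iH_i .$$

**Proposition 5** (lower estimate). *For every calendar $z$,*
$$\Psi(z)\le32\,z^*\cdot Y(z)+32L\cdot\mathrm{OPT}.$$

*Proof.* Run the optimal policy on the space of Lemma 1, and let $X_{it}$ be its replacement indicators. Average out the other components by putting
$$x_{it}=\mathbb E[X_{it}\mid v_T,\omega_i].$$
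The variable $X_{it}$ is a function of $v_t$ and of the $\omega_{jt'}$ with $t'\le t$. By independence, $x_{it}$ is therefore a function of $v_t,\omega_{i1},\dots,\omega_{it}$, and so is $\mathcal G_t$-measurable. The penalties of component $i$ are functions of $(v_T,\omega_i)$. Hence (2) and Jensen's inequality give
$$\mathbb E\sum_{s<t}p_{ist}\big(1-x_i(s,t]\big)^+\le H_i .$$

Let $\delta=1/(2T)$ and $\tilde x_{it}=2x_{it}\mathbf 1\{x_{it}\ge\delta\}$. Then $\tilde x_{it}\ge2x_{it}-1/T$, so that
$$\big(1-\tilde x_i(s,t]\big)^+\le2\big(1-x_i(s,t]\big)^+.$$
Since $0\le u_{ist}\le p_{ist}$, we also have
$$u_{ist}\le u_{ist}\,\tilde x_i(s,t]+p_{ist}\big(1-\tilde x_i(s,t]\big)^+.$$
Sum over the windows and apply Proposition 3(b) and (c). This gives
$$\psi_i(z)\le\mathbb E\sum_t\tilde x_{it}\ell_{it}+2H_i=4\,\mathbb E\sum_t\sum_{e\in\mathcal E_{it}}\tilde x_{it}\,y_{ie}+2H_i. \tag{13}$$

Fix a node $v$ of depth $t$ and an activity $e\in\mathcal E_v$. Put $\tau=\max\{4z^*_e,\delta\}$. If $x_{it}<\tau$, then $\tilde x_{it}\le8z_e^*$. As $y_{ie}\le d_e$, it follows that
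$$\tilde x_{it}\,y_{ie}\le8z^*_e\,y_{ie}+2d_e\,x_{it}\mathbf 1\{x_{it}\ge\tau,\ v_t=v\}.$$
Conditionally on $v_t=v$, the $\omega_i$ are independent and $x_{it}$ is a function of $\omega_i$. Moreover, the replacement of any $i\in\mathcal N_e$ implies the event $Z$ that $e$ is performed. Lemma 2 applies with $\zeta=z_e^*$. Since $1+\ln(8T)\le L$, it yields
$$\sum_{i\in\mathcal N_e}\mathbb E[\tilde x_{it}\,y_{ie}]\le8z^*_eY_e+8L\,w_ez^*_e .$$
Summing (13) over $i$ now gives $\Psi(z)\le32\,z^*\cdot Y+32L\,w\cdot z^*+2\sum_iH_i$, which implies the claim. □

### 6.3 Computing the calendar

Define
$$\gamma(z)=2w-Y(z)/L,\qquad z^\circ=64L\,z^* .$$
Proposition 4 gives $\gamma(z)\cdot z\ge w\cdot z-\Psi(z)$. Proposition 5 gives
$$\gamma(z)\cdot z^\circ=128L\,w\cdot z^*-64\,z^*\cdot Y(z)\le192L\cdot\mathrm{OPT}-2\Psi(z).$$
Hence, for every calendar $z$,
$$U(z)\le\gamma(z)\cdot(z-z^\circ)+192L\cdot\mathrm{OPT}. \tag{14}$$
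The point $z^\circ$ is unknown, but it does not depend on $z$. Thus (14) can take the place of the subgradient inequality in a gradient method.

If $U(0)=0$, the calendar $0$ is optimal. Otherwise $\mathcal E\neq\emptyset$, and we use the following algorithm.

**Algorithm 1** (calendar from sampled bids)

1. Set $z^1=0$, $\eta=U(0)/(2N^3|\mathcal E|)$ and $K=4096\,LN^3|\mathcal E|$.
2. For $k=1,\dots,K$:
   - Solve (3) for the calendar $z^k$, and record $U(z^k)$.
   - For each $e\in\mathcal E$ and $i\in\mathcal N_e$, sample $y_{ie}$ conditionally on reaching the node of $e$. Then draw $B_{ie}\in\{0,1\}$ with mean $y_{ie}/d_e$.
   - For each $e$, set $G^k_e=2-\frac1L\sum_{i\in\mathcal N_e}B_{ie}$ and $z^{k+1}_e=\big(z^k_e-\eta G^k_e/w_e\big)^+$.
3. Among $z^1,\dots,z^K$, choose one with the least value of $U$. Round it as in Proposition 2(c), and return the calendar policy of the resulting binary calendar.

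*Proof of Theorem 1.* Use the norm $\|z\|_w=\big(\sum_e(w_ez_e)^2\big)^{1/2}$. Taking positive parts does not increase the distance to $z^\circ\ge0$, and $|G_e^k|\le2N$. Hence
$$\|z^{k+1}-z^\circ\|_w^2\le\|z^k-z^\circ\|_w^2-2\eta\sum_ew_eG^k_e(z^k_e-z^\circ_e)+4\eta^2N^2|\mathcal E|.$$
Given $z^k$, the mean of $w_eG^k_e$ is $\gamma_e(z^k)$. Also, $\|z^\circ\|_w\le w\cdot z^\circ\le64L\cdot\mathrm{OPT}$. Taking expectations and summing over $k$, we obtain
$$\frac1K\sum_{k=1}^K\mathbb E\big[\gamma(z^k)\cdot(z^k-z^\circ)\big]\le\frac{(64L\cdot\mathrm{OPT})^2}{2\eta K}+2\eta N^2|\mathcal E|=\frac{L\cdot\mathrm{OPT}^2}{U(0)}+\frac{U(0)}N .$$
By Proposition 2(b), this is at most $(L+1)\,\mathrm{OPT}$. Inequality (14) then gives $\mathbb E\min_kU(z^k)\le194L\cdot\mathrm{OPT}$. By Proposition 2(a) and (c), the returned policy satisfies the same bound.

It remains to check the running time. To sample $y_{ie}$, follow the unique path to the node of $e$, of depth $t$, say. Sample the states of Lemma 1 and $\theta_1,\dots,\theta_{t-1}$, evaluate (4), and average over the possible values of $\kappa_{it}$. Each $\theta_{t'}$ matters only through its position among the numbers $z_e$. All random choices are thus finite with rational probabilities, and can be made exactly in expected polynomial time. Finally, each $w_ez_e^k$ is a polynomially bounded integer multiple of $\eta/L$, so the encoding lengths remain polynomial. □

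Since $z^1=0$, the algorithm also attains the factor $N$, which is the better bound for small systems.

## 7 The approximation threshold for age-based instances

When only ages and failures are observed, the dependence on $T$ disappears and the leading constant can be determined. By Proposition 1, the constant in the following theorem is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3** (sharp threshold). *Let $N\ge2$ and $\Lambda=\lceil\ln N\rceil$. There is a $(\Lambda+7\sqrt\Lambda+15)$-approximation algorithm for age-based instances with increasing failure rates.*

Put $\rho_{itt}=0$ and $\delta_{ist}=\rho_{ist}-\rho_{i,s+1,t}\ge0$ for $s<t$. Under any policy, the probability that component $i$ fails at time $t$, given the past, is
$$\varphi_{it}=\sum_{s=0}^{t-1}\delta_{ist}\big(1-X_i(s,t-1]\big)^+. \tag{15}$$
Consider the problem to
$$
\begin{aligned}
\underset{(x,z)}{\text{minimize}}\quad&\sum_{e\in\mathcal E}d_ez_e,&&&&\text{(16a)}\\
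\text{subject to}\quad&\sum_{i\in\mathcal N_e}\sum_{s=0}^{t-1}\delta_{ist}\big(1-2z_e-x_i(s,t-1]\big)^+\le2z_e,&&e\in\mathcal E_t,\ t\in\mathcal T,&&\text{(16b)}\\
&x_{it}\le z_e,&&i\in\mathcal N_e,\ e\in\mathcal E_t,\ t\in\mathcal T,&&\text{(16c)}
\end{aligned}
$$
with all variables in $[0,1]$. With auxiliary variables for the positive parts, this is a linear program of polynomial size.

**Proposition 6** (relaxation). *The optimal value of* (16) *is at most* OPT.

*Proof.* For an optimal policy, let $x_{it}=\mathbb EX_{it}$, and let $z_e$ be the probability that $e$ is performed. Then (16c) holds, and the objective value is OPT.

Fix $e\in\mathcal E_t$, and put $\Phi=\sum_{i\in\mathcal N_e}\varphi_{it}$ and $B=\mathbf 1\{\Phi>1\}$. Given the past, some component in $\mathcal N_e$ fails with probability at least
$$1-\exp(-\Phi)\ge\tfrac12\min\{\Phi,1\}=\tfrac12\big(B+(1-B)\Phi\big).$$
Thus $\mathbb EB\le2z_e$ and $\mathbb E[(1-B)\Phi]\le2z_e$. By (15),
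$$(1-B)\Phi=\sum_{i\in\mathcal N_e}\sum_{s=0}^{t-1}\delta_{ist}\big(1-B-X_i(s,t-1]\big)^+ .$$
Jensen's inequality now gives (16b). □

**Lemma 3** (rounding of windows). *Let $0<\varepsilon<1/4$ be rational, and put $\alpha=\Lambda/(1-4\varepsilon)$. Given rational $(x,z)\ge0$ satisfying* (16c)*, one can sample, in expected polynomial time, a schedule that*

(a) *always replaces $i$ in each window with $x_i(s,t]\ge1-3\varepsilon$, and*

(b) *performs each activity $e$ with probability at most $(\alpha+1/\varepsilon)z_e$.*

*Proof.* Draw independently $\theta_1,\dots,\theta_T$ uniform on $(0,1)$ and $\sigma$ uniform on $(0,\varepsilon)$. Time $t$ is *offered* to $i$ if $\theta_t\le\alpha x_{it}$. It is *marked* for $i$ if some point $\beta\in\sigma+\varepsilon\mathbb Z$ satisfies $x_i(0,t-1]<\beta\le x_i(0,t]$. Replace $i$ at every offered time. Make an additional replacement at a marked time $t$ if some window $(s,t]$ with $x_i(s,t]\ge1-4\varepsilon$ contains no offered time.

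If $x_i(s,t']\ge1-3\varepsilon$, then $(s,t']$ contains a marked time, and the last such time $t$ satisfies $x_i(s,t]\ge1-4\varepsilon$. Either $(s,t]$ contains an offered time, or an additional replacement is made at $t$. This proves (a).

Let $e\in\mathcal E_t$. Time $t$ is offered to a member of $\mathcal N_e$ only if $\theta_t\le\alpha z_e$. It is marked for $i\in\mathcal N_e$ with probability at most $x_{it}/\varepsilon\le z_e/\varepsilon$. An additional replacement also requires that the shortest window $(s,t]$ with $x_i(s,t]\ge1-4\varepsilon$ contain no offered time. This event is independent of the marks, and has probability at most $\exp(-\alpha(1-4\varepsilon))\le1/N$. Summing over $i\in\mathcal N_e$ proves (b). □

*Proof of Theorem 3.* Solve (16), and sample a schedule by Lemma 3. Follow this schedule, and in addition replace every unit that fails.

Fix $e\in\mathcal E_t$. By (15) and Lemma 3(a), the probability that a member of $\mathcal N_e$ fails at time $t$ is at most
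$$\sum_{i\in\mathcal N_e}\sum_{s=0}^{t-1}\delta_{ist}\,\mathbf 1\{x_i(s,t-1]<1-3\varepsilon\}.$$
If $z_e<\varepsilon$, every term counted here has $1-2z_e-x_i(s,t-1]\ge\varepsilon$. By (16b), the probability is then at most $2z_e/\varepsilon$. If $z_e\ge\varepsilon$, the same bound is trivial.

Together with Lemma 3(b) and Proposition 6, this bounds the expected cost by $(\alpha+3/\varepsilon)\,\mathrm{OPT}$. The choice $\varepsilon=1/(\lceil\sqrt\Lambda\rceil+4)$ gives $\alpha\le\Lambda+4\sqrt\Lambda$ and $3/\varepsilon\le3\sqrt\Lambda+15$. □

Lemma 3 also applies directly to the continuous relaxation of the deterministic model in [1]. The integrality gap of that model is therefore at most $\ln N+O(\sqrt{\ln N})$, for every horizon.

## 8 Conclusions and future research

With time-dependent costs, the set covering obstruction found in [1] accounts for the approximability of ageing systems. In the age-based model with increasing failure rates, stochastic and deterministic lives have the same threshold $(1+o(1))\ln N$. With observed condition states, general set-up activities and an explicit scenario tree, the factor remains $O(\log NT)$. No joint scenarios for the components are needed, since Algorithm 1 simulates one component at a time. Without ageing, the problem is much harder.

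Three questions remain open. Theorem 1 is tight up to a constant for polynomial horizons, but we do not know whether $O(\log N)$ is attainable in polynomial time for all horizons. Our running time is polynomial in the size of the scenario tree, so an environment given implicitly, for example as a Markov chain, is not covered. Finally, the constant and the iteration count in Theorem 1 are large, and the practical performance of calendar policies has not been tested.

## References

[1] T. Almgren, N. Andréasson, M. Patriksson, A.-B. Strömberg, and A. Wojciechowski, *The opportunistic replacement problem: analysis and case studies*, Preprint 2011:17, Chalmers University of Technology and University of Gothenburg, 2011.

[2] T. Almgren, N. Andréasson, M. Patriksson, A.-B. Strömberg, A. Wojciechowski, and M. Önnheim, *The opportunistic replacement problem: theoretical analyses and numerical tests*, Mathematical Methods of Operations Research, 76 (2012), pp. 289–319.

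[3] D. R. Atkins and P. O. Iyogun, *Periodic versus "can-order" policies for coordinated multi-item inventory systems*, Management Science, 34 (1988), pp. 791–796.

[4] J. Byrka and A. Srinivasan, *Approximation algorithms for stochastic and risk-averse optimization*, SIAM Journal on Discrete Mathematics, 32 (2018), pp. 44–63.

[5] C. Derman, *On optimal replacement rules when changes of state are Markovian*, in Mathematical Optimization Techniques, R. Bellman, ed., University of California Press, 1963, pp. 201–210.

[6] B. Dickman, S. Epstein, and Y. Wilamowsky, *A mixed integer linear programming formulation for multi-component deterministic opportunistic replacement*, The Journal of the Operational Research Society of India, 28 (1991), pp. 165–175.

[7] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proceedings of the 46th ACM Symposium on Theory of Computing, 2014, pp. 624–633.

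[8] F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski, and M. Singh, *Set covering with our eyes closed*, SIAM Journal on Computing, 42 (2013), pp. 808–830.

[9] A. Gupta, G. Kehne, and R. Levin, *Set covering with our eyes wide shut*, arXiv:2304.02063, 2023.

[10] R. Impagliazzo, C. Moore, and A. Russell, *An entropic proof of Chang's inequality*, SIAM Journal on Discrete Mathematics, 28 (2014), pp. 173–176.

[11] F. Jamshidian, *The duality of optimal exercise and domineering claims: a Doob–Meyer decomposition approach to the Snell envelope*, Stochastics, 79 (2007), pp. 27–60.

[12] T. Kamae, U. Krengel, and G. L. O'Brien, *Stochastic inequalities on partially ordered spaces*, Annals of Probability, 5 (1977), pp. 899–912.

[13] G. Kortsarz, *On the hardness of approximating spanners*, Algorithmica, 30 (2001), pp. 432–450.

[14] R. Levi, T. Magnanti, J. Muckstadt, D. Segev, and E. Zarybnisky, *Maintenance scheduling for modular systems: modeling and algorithms*, Naval Research Logistics, 61 (2014), pp. 472–488.

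[15] S. Özekici, *Optimal periodic replacement of multicomponent reliability systems*, Operations Research, 36 (1988), pp. 542–552.

[16] M. Patriksson, A.-B. Strömberg, and A. Wojciechowski, *The stochastic opportunistic replacement problem, part II: a two-stage solution approach*, Annals of Operations Research, 224 (2015), pp. 51–75.

[17] R. Radner and D. W. Jorgenson, *Opportunistic replacement of a single part in the presence of several monitored parts*, Management Science, 10 (1963), pp. 70–84.

[18] T. N. Schouten, R. Dekker, M. Hekimoğlu, and A. S. Eruguz, *Maintenance optimization for a single wind turbine component under time-varying costs*, European Journal of Operational Research, 300 (2022), pp. 979–991.

[19] C. Swamy and D. B. Shmoys, *Sampling-based approximation algorithms for multistage stochastic optimization*, SIAM Journal on Computing, 41 (2012), pp. 975–1004.

[20] Q. Yu, M. Patriksson, and S. Sagitov, *Optimal scheduling of the next preventive maintenance activity for a wind farm*, arXiv:2001.03889, 2020.

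[21] Z. Zhu and Y. Xiang, *Condition-based maintenance for multi-component systems: modeling, structural properties, and algorithms*, arXiv:1907.01031, 2019.

[22] Z. Zhu, Y. Xiang, and B. Zeng, *Multi-component maintenance optimization: a stochastic programming approach*, arXiv:1907.00902, 2019.

[23] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, in Proceedings of the 20th International Conference on Machine Learning, 2003, pp. 928–936.

## A Proofs

**Proof of Theorem 2**

We reduce from the following problem, which contains Min-Rep. A graph has vertices $1,\dots,n$ and edges $1,\dots,m$, and the edges are partitioned into classes. Find a smallest vertex set that contains both ends of some edge in each class. Denote its size by $\mathrm{opt}\ge2$. Kortsarz [13] gives, for every fixed $\varepsilon'>0$, a quasi-polynomial reduction from satisfiability to this problem with gap $2^{(\log n)^{1-\varepsilon'}}$.

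*The instance.* Edge $j$ corresponds to time $j$, and vertex $k$ to time $\tau_k=(n+k+1)m$. Put
$$T=\tau_n,\qquad Q=16nm^4,\qquad c=n/Q,\qquad \rho=4m/Q .$$
Let $d_t=1$ at the times $\tau_k$, and $d_t=0$ otherwise. For each class $C$ create $2mQ$ identical components, with the following data.

- The replacement cost is $0$ at the times $j\in C$, and $c$ at all other times.
- For each $j\in C$ and each end $k$ of $j$, the life equals $\tau_k-j$ with probability $\rho$. With the remaining probability it equals $2T$.
- The initial unit has age $2T-m$.

Two edge indices differ by less than $m$, so the number $\tau_k-j$ determines both $k$ and $j$. These short lives lie strictly between $T/2$ and $T$, and have total probability at most $2m\rho<1$. The initial unit has outlived them all, and fails at time $m$ unless it is replaced earlier. Both $N$ and $T$ are polynomial in $n$.

*From a vertex set to a policy.* Take an optimal vertex set, and in each class $C$ an edge $j_C$ whose ends it contains. Replace all components of $C$ at time $j_C$, and afterwards replace failed units only. Each component fails at most once more, with probability at most $2m\rho$. A failure at a time $\tau_k$ is possible only if $k$ is an end of $j_C$. There are at most $m$ classes, and so
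$$\mathrm{OPT}\le\mathrm{opt}+m\cdot2mQ\cdot2m\rho\cdot c=\mathrm{opt}+1 .$$

*From a policy to a vertex set.* Simulate any policy of finite expected cost. At the end of time $m$, every component has been replaced. For each class $C$ there is then a time $j_C\le m$ at which at least $2Q$ of its current units were installed. Call these units the *group* of $C$.

Call the run *bad* if, for some class with $j_C\in C$ and some end $k$ of $j_C$, at least $Q$ units of the group are in place just before $\tau_k$ and none of them fails at $\tau_k$. Given the past, these units fail independently, each with probability at least $\rho$. A run is therefore bad with probability at most
$$2m\exp(-\rho Q)=2m\exp(-4m)<0.04 .$$

Suppose that the run is not bad and costs less than $n=Qc$. Then $j_C\in C$ for every class, and fewer than $Q$ units of each group are replaced after time $m$. Hence a failure, and thus a maintenance occasion, occurs at $\tau_k$ for both ends $k$ of every $j_C$. The vertices $k$ with an occasion at $\tau_k$ form a feasible set, of size at most the cost of the run. If the run costs at least $n$, the set of all vertices has the same property.

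By Markov's inequality, an $r$-approximation algorithm thus yields, with probability at least $0.46$, a feasible set of size at most $2r(\mathrm{opt}+1)\le3r\cdot\mathrm{opt}$. For $r=2^{(\ln NT)^{1-\varepsilon}}$ and large $n$, the factor $3r$ is below the gap of [13] with $\varepsilon'=\varepsilon/2$. Repetition then decides satisfiability in randomized quasi-polynomial time. □
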